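\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Var}{Var}

\title{An intrinsic description of continuously codifferentiable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which nonsmooth functions have a continuous codifferential. A locally Lipschitz, directionally differentiable function on a separable normed space is shown to be continuously codifferentiable if and only if an explicitly defined iterated variation of its directional derivative is locally finite. This variation gives the size of the smallest continuous codifferential up to a factor of four. We also prove that a continuous codifferential exists on an open set as soon as one exists on each of its countable compact subsets. The local form of this principle holds for abstract codifferentials generated by vertical shifts of an arbitrary set of Lipschitz positively homogeneous functions. An example in the plane shows that the criterion cannot be split into the natural conditions on the point and on the direction. In addition, we show that a bounded codifferential with a uniform remainder can always be made continuous, and we prove inverse and implicit function theorems for continuously codifferentiable mappings.
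\end{abstract}

\section{Introduction}

The derivative of a differentiable function is unique, so the question of its continuity involves no choice. Homogeneous approximations of a nonsmooth function, such as the directional derivative, jump at the points of nonsmoothness, and descent methods based on them may stall at nonstationary points. V.F.~Demyanov \cite{Dem, DemRub} recovered continuity by giving up homogeneity. A codifferential of a function $f$ at a point $x \in \mathbb{R}^d$ is a pair of convex compact sets $\underline{d} f(x), \overline{d} f(x) \subset \mathbb{R}^{d+1}$ such that
\[
f(x + \Delta x) - f(x) = \max_{(a, v) \in \underline{d} f(x)}(a + \langle v, \Delta x \rangle) +
\min_{(b, w) \in \overline{d} f(x)}(b + \langle w, \Delta x \rangle) + o(\Delta x, x),
\]
with $o(\alpha \Delta x, x) / \alpha \to 0$ as $\alpha \downarrow 0$. The function is continuously codifferentiable on an open set if these pairs can be chosen to depend on $x$ continuously in the Hausdorff metric. Dolgopolik \cite{DolAbstract} replaced the affine functions in this definition by an arbitrary set $H$ and developed a calculus of the resulting abstract codifferentials.

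A codifferential is far from unique, and continuous codifferentiability asserts that a good choice exists. The calculus rules \cite{DemRub, DolAbstract, DolDescent} supply such a choice for functions given by suitable formulae, but they do not tell us which functions belong to the class. The closest earlier result is due to Kuntz \cite{Kuntz}: in finite dimensions, continuous codifferentiability is equivalent to the existence of an upper semicontinuous quasidifferential mapping. Since quasidifferentials are not unique either, this replaces one selection problem by another. Related constructions are discussed in \cite{Zaffaroni, Proudnikov}. We know of no earlier necessary and sufficient condition expressed through the function alone.

The purpose of this article is to give such a condition. Take points $x_1, \ldots, x_N$, each very close to the preceding one, and attach finitely many vectors to them. Allow two vectors at the same point to be added, a vector to be carried to the next point, and a vector to be deleted. Roughly speaking, $f$ is continuously codifferentiable exactly when the total variation of the sum of the corresponding directional derivatives is bounded by a constant times the initial total length of the vectors (theorem~\ref{ThCriterion}). The same method shows that every obstruction to continuity is visible on a countable compact set (theorem~\ref{ThCountable}). The latter result is proved for abstract codifferentials, and no linear structure on $H$ is required.

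Our model is the theory of differences of bounded semicontinuous functions, which are described by transfinite oscillations \cite{KechrisLouveau, HOR, Rosenthal}. There one builds a decomposition from below, taking the least admissible majorant at each step. This is not available for codifferentials, because equivalent pairs of convex sets have no least element. We work from above instead, using a basic feature of abstract convexity: a union of generating sets generates the supremum. It follows that among bounded pairs that approximate a given function there is a \emph{greatest} one, and greatest pairs are automatically consistent with each other.

Section~2 contains the definitions. Abstract codifferentials are treated in section~3, and the intrinsic criterion in section~4. In section~5 we extend the inverse function theorem of Vesel\'y and Zaj\'\i\v{c}ek \cite{VesZaj} from differences of convex functions to continuously codifferentiable mappings. Throughout, codifferentiability is understood in the weak (G\^ateaux) sense, which for Lipschitz functions of finitely many variables coincides with the strong one. We do not address strong codifferentiability in infinite dimensions, or functions with values in general vector lattices.

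\section{Preliminaries}

This section fixes the class of abstract codifferentials that we use and introduces a language for iterated limits of transfinite depth.

\subsection{Abstract codifferentials}

Let $X \ne \{0\}$ be a real normed space, $\Omega \subset X$ be open, and $f \colon \Omega \to \mathbb{R}$ be locally Lipschitz and directionally differentiable. Its directional derivative $f'(x, g)$ is then Lipschitz in $g$. Let $H_0$ be a nonempty set of Lipschitz positively homogeneous functions on $X$, and put
\[
H = \{ a + p \mid a \in \mathbb{R}, \ p \in H_0 \}, \qquad
d(a + p, b + q) = |a - b| + \sup_{\| g \| \le 1} |p(g) - q(g)|.
\]

\begin{definition}
Let $L > 0$. A pair $(U_x, V_x)$ of nonempty sets of $L$-Lipschitz functions from $H$ is an \emph{$L$-bounded $H$-codifferential} of $f$ at $x$ if the functions $\Phi_x = \sup_{h \in U_x} h$ and $\Psi_x = \inf_{h \in V_x} h$ vanish at the origin, and the remainder
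\[
o(\Delta x, x) = f(x + \Delta x) - f(x) - \Phi_x(\Delta x) - \Psi_x(\Delta x)
\]
satisfies $o(\alpha g, x) / \alpha \to 0$ as $\alpha \downarrow 0$ for every $g \in X$. A family of such pairs indexed by $x \in T \subset \Omega$ is an \emph{$L$-bounded $H$-codifferential mapping on $T$}. It is called continuous (Lipschitz) if $x \mapsto U_x$ and $x \mapsto V_x$ are continuous (Lipschitz) on $T$ with respect to the Hausdorff distance. ``Bounded'' means $L$-bounded for some $L$.
\end{definition}

These pairs are bounded representatives of the weak $H$-codifferential of \cite{DolAbstract}, normalized by a vertical shift. The normalization preserves continuity. Note that $T$ restricts only the base points, not the directions.

Since $a \le 0$ for all $a + p \in U_x$, the quotient
\begin{equation} \label{Quotient}
\frac{\Phi_x(\alpha g)}{\alpha} = \sup_{a + p \in U_x} \Big( \frac{a}{\alpha} + p(g) \Big)
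\end{equation}
is nondecreasing in $\alpha > 0$ and lies between $-L \| g \|$ and $L \| g \|$. For $g \ne 0$ the terms with $a < -2 L \alpha \| g \|$ can be omitted from (\ref{Quotient}). Symmetric statements hold for $\Psi_x$. Thus the condition on the remainder means that
\begin{equation} \label{DerivSum}
\Phi_x'(0, g) + \Psi_x'(0, g) = f'(x, g) \quad \forall g \in X.
\end{equation}
The same observations show that our standing assumptions cost nothing: any function having an $L$-bounded $H$-codifferential mapping on an open ball is directionally differentiable and $2L$-Lipschitz there.

If $H_0 = X^*$, we omit the prefix $H$. In this case $U_x$ and $V_x$ can be replaced by their weak${}^*$ closed convex hulls in $\mathbb{R} \times X^*$. This changes neither $\Phi_x$ nor $\Psi_x$, and does not increase Hausdorff distances. Norm bounded sets $U_x$, $V_x$ therefore yield a codifferential in the usual sense, that is, a pair of bounded weak${}^*$ compact convex sets. We call $f$ \emph{continuously codifferentiable on $\Omega$} if there is one mapping into such pairs that is Hausdorff continuous on the whole of $\Omega$.

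The following observation allows us to take unions of approximations.

\begin{lemma} \label{LemUnion}
Let $(u_\lambda)$ and $(v_\lambda)$ be nonempty bounded families of real numbers with $|u_\lambda + v_\lambda - c| \le \varepsilon$ for all $\lambda$. Then $|\sup u_\lambda + \inf v_\lambda - c| \le \varepsilon$.
\end{lemma}

\begin{proof}
For each $\mu$ one has $u_\mu \le c + \varepsilon - \inf v_\lambda$ and $v_\mu \ge c - \varepsilon - \sup u_\lambda$.
\end{proof}

\subsection{Chains and fronts}

A \emph{chain} is a finite sequence $\sigma = (x_1, \ldots, x_N)$ of points of $\Omega$, not necessarily distinct. We write $|\sigma| = N$, $x_\sigma = x_N$ and $(\sigma, y) = (x_1, \ldots, x_N, y)$.

\begin{definition}
Let $T \subset \Omega$. \emph{Fronts in $T$} are the sets of chains generated by the following two rules:
\begin{enumerate}
\item $\{ \sigma \}$ is a front over $\sigma$;
\item if $y_m \in T$, $y_m \to x_\sigma$, and $\mathcal{F}_m$ is a front over $(\sigma, y_m)$ for every $m \in \mathbb{N}$, then $\bigcup_m \mathcal{F}_m$ is a front over $\sigma$.
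\end{enumerate}
Given a set $\mathcal{P}$ of chains, we say that $\sigma$ is \emph{safe for $\mathcal{P}$ in $T$} if every front in $T$ over $\sigma$ meets $\mathcal{P}$.
\end{definition}

A front is thus the set of ends of a tree without infinite branches, in which the successors of a point converge to that point.

\begin{lemma} \label{LemFronts}
Fix $\mathcal{P}$ and $T$.
\begin{enumerate}
\item If $\sigma$ is safe, then $\sigma \in \mathcal{P}$, and $(\sigma, y)$ is safe for all $y \in T$ in a neighbourhood of $x_\sigma$.
\item Let $\mathcal{G} \subset \mathcal{P}$, and suppose that for each $\sigma \in \mathcal{G}$ one has $(\sigma, y) \in \mathcal{G}$ for all $y \in T$ in a neighbourhood of $x_\sigma$. Then all chains from $\mathcal{G}$ are safe.
\item If $x_\sigma \in T$ and $\sigma$ is not safe in $T$, then $\sigma$ is not safe in some countable compact set $K \subset T$ containing $x_\sigma$.
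\end{enumerate}
\end{lemma}

\begin{proof}
1. The front $\{ \sigma \}$ meets $\mathcal{P}$. If $T \ni y_m \to x_\sigma$ and over each $(\sigma, y_m)$ there were a front missing $\mathcal{P}$, then the union of these fronts would be a front over $\sigma$ missing $\mathcal{P}$.

2. We use induction on the construction of a front over $\sigma \in \mathcal{G}$. The front $\{ \sigma \}$ meets $\mathcal{P}$. In the second rule $(\sigma, y_m) \in \mathcal{G}$ for large $m$, so $\mathcal{F}_m$ meets $\mathcal{P}$.

3. We prove by induction that, for every $r > 0$, a front in $T$ over $\sigma$ contains a front over $\sigma$ in a countable compact set $K \subset T$, where $K$ contains $x_\sigma$ and lies within distance $r$ of it. For $\{ \sigma \}$ take $K = \{ x_\sigma \}$. In the second rule discard finitely many $y_m$, so that $\| y_m - x_\sigma \| \le r / 2$. Apply the induction hypothesis to $\mathcal{F}_m$ with the radius $r / (2m)$ to obtain sets $K_m$. Then $K = \{ x_\sigma \} \cup \bigcup_m K_m$ is countable and compact, and has the required property.
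\end{proof}

\section{Continuity of abstract codifferentials}

We first show that continuity is automatic when the remainders are known to behave well. Then we turn to the general case, in which no codifferential mapping is given in advance.

\subsection{Regularization of a codifferential mapping}

The formula below applies the Pasch--Hausdorff envelope (\cite{RocWets}, example 9.11) to the base point. In upper and lower limits as $y \to x$ the value $y = x$ is allowed.

\begin{theorem} \label{ThRegularization}
Let $(U_x, V_x)$ be an $L$-bounded $H$-codifferential mapping on an open set $\mathcal{O} \subset \Omega$ such that
\begin{equation} \label{Stable}
\lim_{\alpha \downarrow 0} \limsup_{y \to x} \frac{|o(\alpha g, y)|}{\alpha} = 0 \quad
\forall x \in \mathcal{O}, \ \forall g \in X.
\end{equation}
Put $\kappa(x, y) = \min\{ 1, \| x - y \| \}$. Then
\[
\widehat{U}_x = \bigcup_{y \in \mathcal{O}} \big( U_y - \kappa(x, y) \big), \qquad
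\widehat{V}_x = \bigcup_{y \in \mathcal{O}} \big( V_y + \kappa(x, y) \big)
\]
is an $L$-bounded Lipschitz $H$-codifferential mapping of $f$ on $\mathcal{O}$.
\end{theorem}

\begin{proof}
Only (\ref{DerivSum}) needs verification. Fix $x$ and $g \ne 0$, and put
\[
\varphi(\alpha) = \limsup_{y \to x} \frac{\Phi_y(\alpha g)}{\alpha}, \qquad
\psi(\alpha) = \liminf_{y \to x} \frac{\Psi_y(\alpha g)}{\alpha}.
\]
These functions are bounded and monotone. Lemma~\ref{LemUnion}, applied on shrinking neighbourhoods of $x$, and the continuity of $f$ give
\[
\Big| \varphi(\alpha) + \psi(\alpha) - \frac{f(x + \alpha g) - f(x)}{\alpha} \Big|
\le \limsup_{y \to x} \frac{|o(\alpha g, y)|}{\alpha}.
\]
Hence $\varphi(+0) + \psi(+0) = f'(x, g)$.

The function $\widehat{\Phi}_x = \sup_y (\Phi_y - \kappa(x, y))$ satisfies $\widehat{\Phi}_x(\alpha g) / \alpha \ge \varphi(\alpha)$. Only the points $y$ with $\kappa(x, y) \le 2 L \alpha \| g \|$ matter for its value at $\alpha g$. Moreover, $\Phi_y(\alpha g) / \alpha \le \Phi_y(\beta g) / \beta$ for $\alpha \le \beta$. Therefore $\widehat{\Phi}_x'(0, g) \le \varphi(\beta)$ for every $\beta > 0$, and so $\widehat{\Phi}_x'(0, g) = \varphi(+0)$. Symmetrically, $\widehat{\Psi}_x'(0, g) = \psi(+0)$.
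\end{proof}

\begin{remark}
Every continuous mapping satisfies (\ref{Stable}), and so does every mapping that approximates $f$ uniformly in the sense of \cite{DolDescent}. Uniformity can be retained. Suppose that $f$ is $\ell$-Lipschitz on $\Omega$ and $|o(\Delta x, y)| \le \omega(\| \Delta x \|)$ for all $y \in \mathcal{O}$ and $\| \Delta x \| \le r < 1 / (2L)$. Take $\kappa(x, y) = \min\{ 1, \| x - y \|^{1/2} \}$. Then only the points with $\| y - x \| \le 4 L^2 \| \Delta x \|^2$ matter. By lemma~\ref{LemUnion}, the resulting continuous mapping has remainder at most $\omega(\| \Delta x \|) + 8 \ell L^2 \| \Delta x \|^2$ in absolute value.
\end{remark}

\subsection{Nested approximations}

From now on $X$ is separable, and $\{ g_i \}_{i \ge 1}$ is a fixed dense sequence in its unit sphere.

\begin{definition}
A pair $(A, B)$ of nonempty sets of $L$-Lipschitz functions from $H_0$ is \emph{$k$-accurate at $x$} if
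\[
\Big| \sup_{p \in A} p(g_i) + \inf_{q \in B} q(g_i) - f'(x, g_i) \Big| \le 2^{-k}, \quad i = 1, \ldots, k.
\]
A \emph{nested system} for a chain $(x_1, \ldots, x_N)$ consists of such pairs $(A_k, B_k)$, $k \le N$, with $A_1 \supset \ldots \supset A_N$ and $B_1 \supset \ldots \supset B_N$, the $k$-th pair being $k$-accurate at $x_k$. The set of chains that have a nested system is denoted by $\mathcal{N}_L$.
\end{definition}

\begin{proposition} \label{PrNecessity}
If $f$ has an $L$-bounded continuous $H$-codifferential mapping on $T \subset \Omega$, then every chain $(x)$, $x \in T$, is safe for $\mathcal{N}_L$ in $T$.
\end{proposition}

\begin{proof}
For a nonempty set $W \subset T$ and $s > 0$ put
\begin{align*}
A(W, s) &= \{ p \mid a + p \in U_y \text{ for some } y \in W, \ a \ge -s \}, \\
B(W, s) &= \{ q \mid b + q \in V_y \text{ for some } y \in W, \ b \le s \}.
\end{align*}
Let $x \in W$ and $\| g \| = 1$. For every $\beta > 0$ one has
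\[
\Phi_x'(0, g) \le \sup_{p \in A(W, s)} p(g) \le \frac{1}{\beta} \Big( \sup_{y \in W} \Phi_y(\beta g) + s \Big).
\]
The first inequality follows from (\ref{Quotient}) with $\alpha = s / (2L)$, and the second from $a + p \le \Phi_y$. The function $y \mapsto \Phi_y(\beta g)$ is continuous on $T$. Choosing first $\beta$ and then $W$ and $s$, one makes the right-hand side arbitrarily close to $\Phi_x'(0, g)$. The same applies to $B(W, s)$. Thus for any $x \in T$ and $k$ the pair $(A(W, s), B(W, s))$ is $k$-accurate at $x$, provided $s$ and the diameter of $W \ni x$ are small enough.

Let $\mathcal{G}$ consist of the chains $(x_1, \ldots, x_N)$ for which there are relatively open subsets $W_1 \supset \ldots \supset W_N$ of $T$ and numbers $s_1 \ge \ldots \ge s_N > 0$ such that $x_k \in W_k$ and $(A(W_k, s_k), B(W_k, s_k))$ is $k$-accurate at $x_k$ for all $k$. Clearly $\mathcal{G} \subset \mathcal{N}_L$. By the previous paragraph, $\mathcal{G}$ contains all chains $(x)$ with $x \in T$, and a chain from $\mathcal{G}$ remains in $\mathcal{G}$ when it is extended by any point of $W_N$. It remains to apply part 2 of lemma~\ref{LemFronts}.
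\end{proof}

The converse is the central step of the article.

\begin{theorem} \label{ThSelection}
Let $\mathcal{O} \subset \Omega$ be open, and suppose that every chain $(x)$, $x \in \mathcal{O}$, is safe for $\mathcal{N}_L$ in $\mathcal{O}$. Then $f$ has an $L$-bounded Lipschitz $H$-codifferential mapping on $\mathcal{O}$ whose values lie in a bounded subset of $H$.
\end{theorem}

\begin{proof}
All chains in this proof lie in $\mathcal{O}$, and ``safe'' means safe for $\mathcal{N}_L$ in $\mathcal{O}$.

\emph{Step 1: the greatest pairs.} For $\sigma \in \mathcal{N}_L$ of length $N$ let $A_\sigma$ and $B_\sigma$ be the unions of the last sets $A_N$ and $B_N$ over all nested systems for $\sigma$. Put $u_\sigma = \sup_{p \in A_\sigma} p$ and $v_\sigma = \inf_{q \in B_\sigma} q$. By lemma~\ref{LemUnion},
\begin{equation} \label{Accurate}
|u_\sigma(g_i) + v_\sigma(g_i) - f'(x_\sigma, g_i)| \le 2^{-|\sigma|}, \quad i \le |\sigma|.
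\end{equation}
Truncating a nested system gives a nested system for the truncated chain. Hence
\begin{equation} \label{Monotone}
A_\sigma \subset A_\tau, \quad B_\sigma \subset B_\tau \quad
\text{whenever } \sigma \in \mathcal{N}_L \text{ extends } \tau.
\end{equation}

\emph{Step 2: an exhaustion of $\mathcal{O}$.} We claim that for any $i$ and $\varepsilon > 0$ every nonempty set $S \subset \mathcal{O}$ has a nonempty relatively open subset on which the oscillation of $f'(\cdot, g_i)$ is at most $\varepsilon$. Otherwise, using part 1 of lemma~\ref{LemFronts}, one can choose $x_1, x_2, \ldots \in S$ such that all chains $\sigma_k = (x_1, \ldots, x_k)$ are safe and $|f'(x_{k + 1}, g_i) - f'(x_k, g_i)| > \varepsilon / 2$ for all $k$. By (\ref{Monotone}) the bounded sequences $u_{\sigma_k}(g_i)$ and $v_{\sigma_k}(g_i)$ are monotone. Then $f'(x_k, g_i)$ converges by (\ref{Accurate}), which is a contradiction.

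Fix $j \in \mathbb{N}$. Applying the claim successively for $i = 1, \ldots, j$ and using transfinite induction, we partition $\mathcal{O}$ into sets $S_\gamma$, indexed by ordinals, with two properties. Each $S_\gamma$ is relatively open in $\mathcal{O} \setminus \bigcup_{\beta < \gamma} S_\beta$, and the oscillation of $f'(\cdot, g_i)$ on $S_\gamma$ is at most $1 / j$ for all $i \le j$. Put $\rho_j(x) = \gamma$ for $x \in S_\gamma$. By induction on $\gamma$, all sets $\{ \rho_j \le \gamma \}$ are open.

\emph{Step 3: a sequence of covers.} For every safe chain $\sigma$ choose an open ball $D_\sigma \subset \mathcal{O}$ with centre $x_\sigma$ and radius at most $2^{-|\sigma|}$ such that for all $y \in D_\sigma$
\begin{equation} \label{Balls}
(\sigma, y) \text{ is safe}, \qquad \rho_j(y) \le \rho_j(x_\sigma) \quad \text{for } j \le |\sigma|.
\end{equation}
We construct sets $C_\sigma$, closed in $\mathcal{O}$, starting from $C_\emptyset = \mathcal{O}$ for the empty sequence. Suppose that $C_\sigma$ is defined and $(\sigma, y)$ is safe for all $y \in C_\sigma$. The balls $D_{(\sigma, y)}$, $y \in C_\sigma$, cover $C_\sigma$. Since metric spaces are paracompact (\cite{Engelking}, section 5.1), $C_\sigma$ has a locally finite cover by closed sets
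\[
C_{(\sigma, y)} \subset C_\sigma \cap D_{(\sigma, y)}, \quad y \in C_\sigma.
\]
By (\ref{Balls}) the construction can be continued. Let $\Sigma_k$ be the set of chains of length $k$ for which $C_\sigma$ is defined and nonempty, and let $\Sigma = \bigcup_{k \ge 1} \Sigma_k$. For each $k$ the family $\{ C_\sigma \}_{\sigma \in \Sigma_k}$ is a locally finite closed cover of $\mathcal{O}$. In particular, the set $\Sigma_k(x) = \{ \sigma \in \Sigma_k \mid x \in C_\sigma \}$ is finite and nonempty for every $x \in \mathcal{O}$.

Fix $x \in \mathcal{O}$ and $j$, and let $\sigma \in \Sigma_k(x)$. If $k \ge j$, then $\rho_j(x) \le \rho_j(x_\sigma)$ by (\ref{Balls}). For $k$ large enough, depending only on $x$ and $j$, the opposite inequality also holds, since $\| x_\sigma - x \| \le 2^{-k}$ and the set $\{ \rho_j \le \rho_j(x) \}$ is open. Then $x$ and $x_\sigma$ lie in the same set of the $j$-th partition. Consequently,
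\begin{equation} \label{Centres}
\lim_{k \to \infty} \max_{\sigma \in \Sigma_k(x)} |f'(x_\sigma, g_i) - f'(x, g_i)| = 0 \quad \forall i.
\end{equation}

\emph{Step 4: the codifferential.} Put $c_\sigma(x) = 2^{-|\sigma|} + \min\{ 1, \dist(x, C_\sigma) \}$ and
\[
U_x = \{ p - c_\sigma(x) \mid \sigma \in \Sigma, \ p \in A_\sigma \}, \qquad
V_x = \{ q + c_\sigma(x) \mid \sigma \in \Sigma, \ q \in B_\sigma \}.
\]
These sets lie in a fixed bounded subset of $H$, consist of $L$-Lipschitz functions, and depend on $x$ with Lipschitz constant $1$. Also $\Phi_x(0) = \Psi_x(0) = 0$. It remains to check (\ref{DerivSum}).

Fix $x$, and put $u_k = \max_{\sigma \in \Sigma_k(x)} u_\sigma$ and $v_k = \min_{\sigma \in \Sigma_k(x)} v_\sigma$. Every chain from $\Sigma_{k + 1}(x)$ extends one from $\Sigma_k(x)$. By (\ref{Monotone}), $u_k$ decreases to a function $u$ and $v_k$ increases to a function $v$. Both limits are positively homogeneous and $L$-Lipschitz. From (\ref{Accurate}), (\ref{Centres}) and lemma~\ref{LemUnion} one gets $u(g_i) + v(g_i) = f'(x, g_i)$ for all $i$. By density, $u + v = f'(x, \cdot)$.

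Let $\| g \| = 1$. For all $k$ one has $\Phi_x(\alpha g) \ge \alpha u_k(g) - 2^{-k}$. Hence $\Phi_x(\alpha g) \ge \alpha u(g)$ and $\Phi_x'(0, g) \ge u(g)$.

Conversely, fix $k$. Since the cover is closed and locally finite, there is $\delta \in (0, 2^{-k})$ such that $\dist(x, C_\tau) > \delta$ for all $\tau \in \Sigma_k \setminus \Sigma_k(x)$. If $c_\sigma(x) \le \delta$, then $|\sigma| > k$ and the first $k$ points of $\sigma$ form a chain from $\Sigma_k(x)$. In this case $u_\sigma \le u_k$ by (\ref{Monotone}). For $\alpha \le \delta / (2L)$ the terms with $c_\sigma(x) > \delta$ can be omitted from (\ref{Quotient}). Thus $\Phi_x'(0, g) \le u_k(g)$ for every $k$, and $\Phi_x'(0, g) = u(g)$. Symmetrically, $\Psi_x'(0, g) = v(g)$.
\end{proof}

\begin{remark}
Safety can be read as the existence of a winning strategy in a game in which one player chooses points and the other chooses neighbourhoods. Games of this kind describe functions of the first Baire class \cite{Kiss}. The argument leading to (\ref{Centres}) follows the idea of the $\varepsilon$--$\delta$ description of that class in \cite{LeeTangZhao}.
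\end{remark}

\subsection{Reduction to countable compact sets}

\begin{theorem} \label{ThCountable}
Let $X$ be separable.
\begin{enumerate}
\item Let $\mathcal{O} \subset \Omega$ be open and $L > 0$. If $f$ has an $L$-bounded continuous $H$-codifferential mapping on every countable compact subset of $\mathcal{O}$, then it has an $L$-bounded Lipschitz $H$-codifferential mapping on $\mathcal{O}$.
\item If $f$ has a bounded continuous $H$-codifferential mapping on every countable compact subset of $\Omega$, then it has a bounded Lipschitz $H$-codifferential mapping in a neighbourhood of every point of $\Omega$.
\end{enumerate}
No compatibility between the mappings on different compact sets is assumed.
\end{theorem}

\begin{proof}
1. Suppose that a chain $(x)$, $x \in \mathcal{O}$, is not safe for $\mathcal{N}_L$ in $\mathcal{O}$. By part 3 of lemma~\ref{LemFronts} it is not safe in some countable compact set $K \subset \mathcal{O}$ containing $x$. This contradicts proposition~\ref{PrNecessity} with $T = K$. Hence theorem~\ref{ThSelection} applies.

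2. Fix $x \in \Omega$. We show that the hypothesis of part 1 holds for some ball $\mathcal{O} \subset \Omega$ with centre $x$ and some $L$. If it does not, then for each large $n$ there is a countable compact set $K_n \subset \Omega$, within distance $1 / n$ of $x$, that carries no $n$-bounded continuous mapping. Then the countable compact set $\{ x \} \cup \bigcup_n K_n$ carries no bounded continuous mapping, contrary to the assumption.
\end{proof}

\section{A description of continuously codifferentiable functions}

In this section $H_0 = X^*$. We eliminate the unknown sets $A_k$, $B_k$ from theorem~\ref{ThSelection} and obtain a condition that involves only the numbers $f'(x, g)$.

\subsection{The iterated variation}

Fix finite dimensional subspaces $X_1 \subset X_2 \subset \ldots$ of $X$ with $g_k \in X_k$. If $X$ is finite dimensional, take $X_k = X$ for all $k$.

Let $\sigma = (x_1, \ldots, x_N)$ be a chain. A \emph{configuration} is a finite family of pairs $(k, g)$ with $1 \le k \le N$ and $g \in X$, repetitions being allowed. Its \emph{mass} is $\sum \| g \|$ and its \emph{value} is $\sum f'(x_k, g)$. A configuration can be changed by the following moves:
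\begin{enumerate}
\item replace two pairs $(k, g)$ and $(k, g')$ by $(k, g + g')$;
\item replace a pair $(k, g)$, where $k < N$ and $g \in X_k$, by $(k + 1, g)$;
\item delete a pair.
\end{enumerate}
The \emph{cost} of a move is the absolute change of the value.

\begin{definition}
Let $\var(\sigma) \in [0, +\infty]$ be the supremum of the total cost over all finite sequences of moves that start from a configuration of mass at most $1$. The \emph{iterated variation} of $f$ on an open set $\mathcal{O} \subset \Omega$ is
\[
\Var(f, \mathcal{O}) = \sup_{\mathcal{F}} \inf_{\sigma \in \mathcal{F}} \var(\sigma),
\]
where $\mathcal{F}$ runs over all fronts in $\mathcal{O}$ over the chains $(x)$, $x \in \mathcal{O}$.
\end{definition}

If only fronts consisting of chains of length $N$ were allowed, this quantity would be
\[
\sup_{x_1 \in \mathcal{O}} \limsup_{x_2 \to x_1} \ldots \limsup_{x_N \to x_{N - 1}} \var(x_1, \ldots, x_N).
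\]
General fronts continue the iteration transfinitely.

We also need a parametric version of the control functions of \cite{VesZaj}.

\begin{definition}
A \emph{control} of $f$ on $\mathcal{O}$ with constant $R$ is a function $P \colon \mathcal{O} \times X \to \mathbb{R}$ such that $|f'(x, g)| \le P(x, g) \le R \| g \|$, and both functions $P(x, g) \pm f'(x, g)$ are sublinear in $g$ and upper semicontinuous (u.s.c.) in $x$.
\end{definition}

\subsection{The criterion}

\begin{theorem} \label{ThCriterion}
Let $X$ be a separable normed space, $\Omega \subset X$ be open, and $f \colon \Omega \to \mathbb{R}$ be locally Lipschitz and directionally differentiable. The following statements are equivalent:
\begin{enumerate}
\item $f$ is continuously codifferentiable on $\Omega$;
\item every point of $\Omega$ has an open neighbourhood $\mathcal{O}$ with $\Var(f, \mathcal{O}) < +\infty$;
\item on every countable compact subset of $\Omega$ a codifferential of $f$ can be chosen continuously;
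\item a codifferential of $f$ can be chosen on $\Omega$ so as to be locally Lipschitz in the Hausdorff metric;
\item $f$ has a control in a neighbourhood of every point of $\Omega$.
\end{enumerate}
Moreover, for an open set $\mathcal{O} \subset \Omega$ let $L(\mathcal{O})$ be the infimum of those $L$ for which $f$ has an $L$-bounded continuous codifferential mapping on $\mathcal{O}$. Then
\begin{equation} \label{TwoSided}
L(\mathcal{O}) \le \Var(f, \mathcal{O}) \le 4 L(\mathcal{O}).
\end{equation}
\end{theorem}

In finite dimensions the equivalence of statements 1 and 5 is a reformulation of the theorem of Kuntz \cite{Kuntz}.

\begin{proof}
We first prove three assertions for a fixed open set $\mathcal{O}$.

(a) \emph{An $L$-bounded continuous codifferential mapping on $\mathcal{O}$ gives a control with constant $4L$.} The functions
\[
u(x, g) = \inf_{\alpha > 0} \frac{\Phi_x(\alpha g)}{\alpha} + L \| g \|, \qquad
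w(x, g) = \inf_{\alpha > 0} \frac{- \Psi_x(\alpha g)}{\alpha} + L \| g \|
\]
are sublinear in $g$, since the infima are directional derivatives of convex functions. They are u.s.c. in $x$ as infima of continuous functions. Both lie between $0$ and $2 L \| g \|$, and $u - w = f'$. Take $P = u + w$.

(b) \emph{If $P$ is a control on $\mathcal{O}$ with constant $R$, then $\Var(f, \mathcal{O}) \le R$.} Fix $\varepsilon > 0$. Let $\mathcal{G}$ be the set of chains $(x_1, \ldots, x_N)$ in $\mathcal{O}$ such that
\[
|f'(x_{k + 1}, g) - f'(x_k, g)| \le P(x_k, g) - P(x_{k + 1}, g) + \varepsilon 2^{-k} \| g \|
\quad \forall g \in X_k, \ \forall k < N.
\]
The functions $P \pm f'$ are u.s.c. in $x$ and $2R$-Lipschitz in $g$, and the unit sphere of $X_N$ is compact. Hence a chain from $\mathcal{G}$ remains in $\mathcal{G}$ when it is extended by any point close enough to $x_N$. By part 2 of lemma~\ref{LemFronts}, every front in $\mathcal{O}$ over a chain $(x)$, $x \in \mathcal{O}$, meets $\mathcal{G}$.

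For $\sigma \in \mathcal{G}$ assign to a pair $(k, g)$ the nonnegative weight $P(x_k, g) + \varepsilon 2^{1 - k} \| g \|$. The cost of any move is at most the decrease of the total weight. For the first move this is the subadditivity of $P \pm f'$. For the second it is the definition of $\mathcal{G}$, and for the third it is the inequality $|f'| \le P$. The initial weight is at most $R + \varepsilon$ times the mass, so $\var(\sigma) \le R + \varepsilon$. This proves (b).

(c) \emph{If $\Var(f, \mathcal{O}) < R < +\infty$, then the hypothesis of theorem~\ref{ThSelection} holds with $L = R$.} It suffices to show that a chain $\sigma = (x_1, \ldots, x_N)$ with $\var(\sigma) \le R$ belongs to $\mathcal{N}_R$. Write $q_k = f'(x_k, \cdot)$, and put
\[
P_k(g) = \inf \big\{ R \cdot (\text{initial mass}) - (\text{total cost}) \big\},
\]
where the infimum is taken over all finite sequences of moves that end in the single pair $(k, g)$. The empty sequence shows that $P_k(g) \le R \| g \|$. Appending the deletion of $(k, g)$ and using $\var(\sigma) \le R$, one gets $P_k(g) \ge |q_k(g)|$. Clearly $P_k$ is positively homogeneous. Performing two sequences side by side and then adding the resulting vectors gives
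\[
P_k(g + g') \le P_k(g) + P_k(g') - |q_k(g + g') - q_k(g) - q_k(g')|.
\]
Appending a move of the second kind gives
\[
P_{k + 1}(g) \le P_k(g) - |q_{k + 1}(g) - q_k(g)| \quad \forall g \in X_k.
\]
Therefore $u_k = (P_k + q_k) / 2$ and $w_k = (P_k - q_k) / 2$ are sublinear and lie between $0$ and $R \| \cdot \|$. On $X_k$ one has $u_l \le u_k$ and $w_l \le w_k$ for all $l \ge k$. Put
\[
A_k = \bigcup_{l = k}^N \{ p \in X^* \mid p \le u_l \}, \qquad
B_k = \bigcup_{l = k}^N \{ p \in X^* \mid p \ge - w_l \}.
\]
These sets are nested and consist of functionals of norm at most $R$. By the Hahn--Banach theorem they are nonempty, and for $g \in X_k$
\[
\sup_{p \in A_k} p(g) + \inf_{p \in B_k} p(g) = u_k(g) - w_k(g) = q_k(g).
\]
Since $g_1, \ldots, g_k \in X_k$, they form a nested system. This proves (c).

Assertions (a)--(c) give (\ref{TwoSided}). A Hausdorff continuous mapping with bounded values is locally bounded, so (a) and (b) also give $1 \Rightarrow 5 \Rightarrow 2$. The implications $4 \Rightarrow 1 \Rightarrow 3$ are obvious. A continuous codifferential on a compact set is bounded, so $3 \Rightarrow 5$ follows from theorem~\ref{ThCountable} and (a).

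Finally, suppose that statement 2 holds. By (c) and theorem~\ref{ThSelection}, $\Omega$ is covered by open sets $\mathcal{O}_\lambda$ that carry Lipschitz codifferential mappings $(U_x^\lambda, V_x^\lambda)$ with uniformly bounded values. We may take these values to be convex and weak${}^*$ compact. Let $\{ \theta_\lambda \}$ be a locally finite, locally Lipschitz partition of unity with the support of $\theta_\lambda$ in $\mathcal{O}_\lambda$. The Minkowski sums $\sum_\lambda \theta_\lambda(x) U_x^\lambda$ and $\sum_\lambda \theta_\lambda(x) V_x^\lambda$ satisfy (\ref{DerivSum}) and are locally Lipschitz in $x$. Thus $2 \Rightarrow 4$.
\end{proof}

\begin{remark}
A sequence of additions, read backwards, is a martingale written in homogeneous form. The function $P_k$ is modelled on the extremal functions of Burkholder's method. For the use of martingale inequalities in the study of differences of convex functions see \cite{KKV}.
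\end{remark}

\subsection{Some particular cases}

Statement 5 contains two separate necessary conditions: $f$ must have locally bounded codifferentials, and $f'(\cdot, g)$ must locally be a difference of bounded u.s.c. functions. For $X = \mathbb{R}$ the second condition is sufficient, because every nonnegative positively homogeneous function on $\mathbb{R}$ is sublinear. The first condition turns out to describe continuous codifferentiability \emph{at a point} in the sense of \cite{DolAbstract}, where the choice of codifferentials may depend on that point.

\begin{proposition} \label{PrPointwise}
The function $f$ has a codifferential that is defined near $x$ and Hausdorff continuous at $x$ if and only if it has a bounded codifferential mapping near $x$.
\end{proposition}

\begin{proof}
Necessity is clear. Given an $L$-bounded mapping, let $A_y$ be the subdifferential of $\Phi_y$ and $B_y$ be the superdifferential of $\Psi_y$ at the origin. Let $A$ and $B$ be obtained from $A_x$ and $B_x$ by adding the closed ball of radius $2L$ in $X^*$. Then $(\{ 0 \} \times A, \{ 0 \} \times B)$ is a codifferential at $x$, and $A_y \subset A$, $B_y \subset B$ for all $y$. For $r = \| y - x \| > 0$ the sets
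\[
\co \big( (\{ 0 \} \times A_y) \cup (\{ -r \} \times A) \big), \qquad
\co \big( (\{ 0 \} \times B_y) \cup (\{ r \} \times B) \big)
\]
form a codifferential at $y$. They lie within Hausdorff distance $r$ of the sets chosen at $x$.
\end{proof}

Already in the plane the two conditions together are not sufficient. Thus the interaction between the first two kinds of moves is essential.

\begin{example} \label{ExPlane}
We construct a Lipschitz function $f$ on $\mathbb{R}^2$ with the following properties:
\begin{enumerate}
\item $f$ has a bounded codifferential mapping on $\mathbb{R}^2$;
\item there is a bounded function $w$ such that $w(x) \| g \| \pm f'(x, g)$ are u.s.c. in $x$ for all $g$;
\item $f$ is not continuously codifferentiable on any neighbourhood of the origin.
\end{enumerate}
Let $\{ s_k \}_{k \ge 1} \subset [0, 1]$ take each of the values $1, 1/2, 1/3, \ldots$ infinitely often. Put
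\[
q_k(z) = \max\{ 0, \ 2^{-k} z_1 - |z_2 - s_k z_1| \}, \qquad
b_k(z) = \min\big\{ q_k(z), \ \max\{ 0, 1 - z_1 \} \big\}.
\]
The functions $b_k$ are nonnegative, piecewise affine and $2$-Lipschitz. They vanish for $z_1 \le 0$ and for $\| z \| \ge 2$. Let $y_m = (-2^{-m}, 0)$, $r_m = 16^{-m}$ and $(T_m \varphi)(z) = r_m \varphi((z - y_m) / r_m)$. Define
\[
f_{N, N} = b_N, \qquad f_{k, N} = b_k + \sum_{m \ge 1} T_m f_{k + 1, N} \quad (1 \le k < N), \qquad
f = \sum_{m \ge 1} T_m f_{1, m}.
\]
The closed discs with centres $y_m$ and radii $2 r_m$ are pairwise disjoint and lie in $\{ z_1 < 0, \ \| z \| < 2 \}$. Hence the terms of each sum have disjoint supports, and $f$ is $2$-Lipschitz.

Call the centre of a rescaled copy of $f_{k, N}$ a node of level $k$, and call the origin the node of level $0$, with $q_0 = 0$. Each sum over $m$ is $o(\| z \|)$ as $z \to 0$, so $f'(x, \cdot) = q_k$ at a node $x$ of level $k$. All other nodes near $x$ have higher levels. By induction on $N - k$, near a point that is not a node $f$ coincides with a rescaled translate of some $b_k$.

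Each $b_k$ is obtained by a fixed number of maxima and minima from affine functions with bounded gradients. It is therefore a difference of convex functions whose Lipschitz constants do not depend on $k$. This gives property 1.

At a node of level $k$ put $w = 12 + 2^{1 - k}$. At any other point $x$ put $w(x) = 0$ if $f$ is affine near $x$, put $w(x) = 4$ if near $x$ it consists of two different affine pieces meeting along a line through $x$, and put $w(x) = 8$ at the remaining points, which are isolated vertices. Using $0 \le q_k \le 2^{-k} \| \cdot \|$ and $|f'(y, g)| \le 2 \| g \|$, one sees in each case that
\[
|f'(y, g) - f'(x, g)| \le (w(x) - w(y)) \| g \|
\]
for all $y$ close to $x$. This gives property 2.

Suppose that $f$ has a control $P$ with constant $R$ near the origin. For every $N$ one can successively choose nodes $x_1, \ldots, x_N$ of levels $1, \ldots, N$ in this neighbourhood such that $P(x_{k + 1}, g) \le P(x_k, g) + 2^{-k} \| g \|$ for all $g$. The functions $\varphi_k(s) = P(x_k, (1, s))$ are nonnegative, convex and $R$-Lipschitz. Since $\varphi_k + q_k(1, \cdot)$ is convex, the slope of $\varphi_k$ jumps by at least $2$ at $s_k$. Thus for all $s \in \mathbb{R}$ and $t > 0$
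\[
\varphi_{k + 1}(s) \le \varphi_k(s) + 2^{-k} \sqrt{1 + s^2}, \qquad
\varphi_k(s_k + t) + \varphi_k(s_k - t) - 2 \varphi_k(s_k) \ge 2 t.
\]
Letting $N \to \infty$ along a diagonal subsequence, we obtain an infinite sequence $\{ \varphi_k \}$ with the same properties. By the first inequality it converges pointwise to a convex $R$-Lipschitz function. By the second, the slope of the limit jumps by at least $2$ at each of the points $1 / n$, which is impossible. Theorem~\ref{ThCriterion} now gives property 3.
\end{example}

\begin{remark}
By proposition~\ref{PrPointwise}, this function is continuously codifferentiable at every single point, and it has a continuous codifferential on every set consisting of a convergent sequence and its limit. Hence countable compact sets cannot be replaced by convergent sequences in theorems~\ref{ThCountable} and~\ref{ThCriterion}.
\end{remark}

\section{Inverse and implicit functions}

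The rules of codifferential calculus apply to functions given explicitly. In this section we use controls to add a rule for solutions of equations. Norms are Euclidean, and a mapping is called continuously codifferentiable if its components are.

For differences of convex functions the next result is theorem 5.2 of \cite{VesZaj}. We borrow two devices from the proof in that case: a finite family of exact penalty functions, and the mixing lemma (\cite{VesZaj}, lemma 4.8). What has to be added is semicontinuity with respect to the base point.

\begin{theorem} \label{ThInverse}
Let $\Omega \subset \mathbb{R}^d$ be open and $F \colon \Omega \to \mathbb{R}^d$ be continuously codifferentiable. Suppose that $\| F(x) - F(y) \| \ge c \| x - y \|$ for some $c > 0$ and all $x, y \in \Omega$. Then $F^{-1}$ is continuously codifferentiable on the open set $F(\Omega)$.
\end{theorem}

\begin{proof}
The set $F(\Omega)$ is open by invariance of domain. The mapping $Q_x = F'(x, \cdot)$ is continuous and satisfies $\| Q_x(a) - Q_x(a') \| \ge c \| a - a' \|$, so its range is both open and closed. Let $S_x$ be its inverse. Since $F(x + \alpha S_x(g)) = F(x) + \alpha g + o(\alpha)$ and $F^{-1}$ is Lipschitz, $S_x$ is the directional derivative of $F^{-1}$ at $F(x)$. Fix a unit vector $e$ and put $s_x(g) = (c / 2) \langle e, S_x(g) \rangle$, so that $|s_x(g)| \le \| g \| / 2$. As $F$ is a homeomorphism, by theorem~\ref{ThCriterion} it suffices to construct, locally in $x$, a control for the family $s_x$.

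Let $P_x = P(x, \cdot)$ be the sum of local controls of the components of $F$, with $0 \le P_x \le R \| \cdot \|$. For $\| \eta \| \le 1$ the function $P_x + \langle \eta, Q_x \rangle$ is sublinear and u.s.c. in $x$. Taking the maximum over the compact unit ball, one finds that $\| Q_x(a) - g \| + P_x(a)$ is sublinear in $(a, g)$ and u.s.c. in $x$. For $\lambda \in \mathbb{R}^d$ put
\begin{gather*}
W_x^\lambda(g) = \inf_{a \in \mathbb{R}^d} \big( \| Q_x(a) - g \| + 2 P_x(a) - \langle \lambda, a \rangle \big), \\
Z_x^\lambda(g) = \max\{ 0, \ W_x^\lambda(g) + 3 \| g \| \}.
\end{gather*}
The function $W_x^\lambda$ is either identically $-\infty$, or sublinear and $1$-Lipschitz. Thus $Z_x^\lambda$ is sublinear, u.s.c. in $x$, and at most $4 \| \cdot \|$. If $W_x^\lambda$ is finite, then $Z_x^\lambda = W_x^\lambda + 3 \| \cdot \| \ge 2 \| \cdot \|$.

Let $\xi$ be a subgradient of $2 P_x$ at $a_0 = S_x(g)$. Then $\| \xi \| \le 2R$. Since $\| Q_x(a) - g \| \ge c \| a - a_0 \|$, one has
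\begin{equation} \label{Exact}
W_x^\lambda(g) = 2 P_x(a_0) - \langle \lambda, a_0 \rangle \quad \text{whenever } \| \lambda - \xi \| \le c.
\end{equation}
Let $\Lambda$ be a finite $(c / 2)$-net of the ball of radius $2R$, and write $\lambda' = \lambda + c e / 2$. By (\ref{Exact}), for all $x$ and $g$ there is $\lambda \in \Lambda$ with $s_x(g) = D_x^\lambda(g)$, where $D_x^\lambda = Z_x^\lambda - Z_x^{\lambda'}$. Put
\[
M_x^{\lambda \mu} = \max\{ Z_x^\lambda + Z_x^{\mu'}, \ Z_x^\mu + Z_x^{\lambda'} \}, \qquad
\widetilde{P}_x = \sum_{\lambda, \mu \in \Lambda} M_x^{\lambda \mu} + \sum_{\lambda \in \Lambda} Z_x^\lambda.
\]
Then $|s_x| \le \widetilde{P}_x \le C \| \cdot \|$ for a constant $C$. All summands of $\widetilde{P}_x$ are sublinear and u.s.c. in $x$.

We check that $\widetilde{P}_x \pm s_x$ are convex. Omit the index $x$, restrict all functions to a line, fix a point $t$ on it, and write $\Delta_\delta \varphi = \varphi(t + \delta) + \varphi(t - \delta) - 2 \varphi(t)$. There are $\lambda, \mu \in \Lambda$ and a sequence of values $\delta \downarrow 0$ along which $s(t + \delta) = D^\lambda(t + \delta)$ and $s(t - \delta) = D^\mu(t - \delta)$. By continuity $s(t) = D^\lambda(t) = D^\mu(t)$. Hence $\Delta_\delta s$ lies between the second differences of
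\[
\min\{ D^\lambda, D^\mu \} = Z^\lambda + Z^\mu - M^{\lambda \mu}
\quad \text{and} \quad
\max\{ D^\lambda, D^\mu \} = M^{\lambda \mu} - Z^{\lambda'} - Z^{\mu'}.
\]
Therefore $|\Delta_\delta s| \le \Delta_\delta M^{\lambda \mu} \le \Delta_\delta \widetilde{P}$ along this sequence. A continuous function whose upper second symmetric derivative is everywhere nonnegative is convex. So $\widetilde{P}_x \pm s_x$ are convex and, being positively homogeneous, sublinear.

It remains to check upper semicontinuity. Fix $x$ and $g$, let $a_0 = S_x(g)$, and choose $\lambda \in \Lambda$ for which (\ref{Exact}) holds. Put $r(y) = \| Q_y(a_0) - g \|$. Then
\[
r(y) \ge c \| S_y(g) - S_x(g) \| \ge |s_y(g) - s_x(g)|,
\]
and $r(y) + P_y(a_0) \le P_x(a_0) + o(1)$ as $y \to x$. Consequently,
\[
W_y^\lambda(g) \le r(y) + 2 P_y(a_0) - \langle \lambda, a_0 \rangle \le W_x^\lambda(g) - r(y) + o(1).
\]
Since also $|s_y(g) - s_x(g)| \le \| g \| \le Z_x^\lambda(g)$, it follows that
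\[
Z_y^\lambda(g) + |s_y(g) - s_x(g)| \le Z_x^\lambda(g) + o(1).
\]
The other summands of $\widetilde{P}$ are u.s.c., so $\widetilde{P}_x(g) \pm s_x(g)$ are u.s.c. in $x$.
\end{proof}

\begin{corollary}
Let a mapping $F$ with values in $\mathbb{R}^d$ be continuously codifferentiable on a neighbourhood of $(x_0, z_0) \in \mathbb{R}^n \times \mathbb{R}^d$, and let $F(x_0, z_0) = 0$. Suppose that $\| F(x, z) - F(x, z') \| \ge c \| z - z' \|$ in this neighbourhood for some $c > 0$. Then for $x$ near $x_0$ the equation $F(x, z) = 0$ has a unique solution $z(x)$ near $z_0$, and $z(\cdot)$ is continuously codifferentiable on a neighbourhood of $x_0$.
\end{corollary}

\begin{proof}
Since $F$ is locally Lipschitz, the mapping $(x, z) \mapsto (x, F(x, z))$ satisfies the assumptions of theorem~\ref{ThInverse} on a small product neighbourhood of $(x_0, z_0)$. Its inverse sends $(x, 0)$ to $(x, z(x))$. The restriction of a control to the subspace $\mathbb{R}^n \times \{ 0 \}$ is a control of the restricted function, so theorem~\ref{ThCriterion} applies.
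\end{proof}

\end{document}
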